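# The Strong-Scaling Limit of Heterogeneous Matrix Multiplication with Preloaded Operands Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributing a classical matrix product over heterogeneous processors amounts to cutting a cuboid into zones, whose volumes measure work and whose projections measure data. We study the efficiency of the best partition on $N$ identical heterogeneous nodes as $N$ grows. In our model, each device keeps part of one input matrix preloaded in a bounded memory, and transfers the other two matrices at given bandwidths while it computes. We prove that no algorithm, given a node and a precision, approximates the limiting efficiency. Moreover, no recursively enumerable family of lower bounds is tight for all nodes, and the number of nodes needed to approach the limit has no computable bound. The proof relies on the theorem MIP\*=RE. We also show that the limit can be approximated to any precision when all devices preload the same matrix.

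## 1 Introduction

The operations $C_{xy}\leftarrow C_{xy}+A_{xz}B_{zy}$ of a classical matrix product form a cuboid. A processor that executes a subset of them needs the three projections of this subset. Work on heterogeneous platforms usually pairs a partitioning algorithm with a lower bound on these projections, and then tries to close the gap between the two.

NP-hardness does not prevent this gap from being closed. It also says little about a machine built from many copies of one heterogeneous node. There, divisibility obstacles fade as the machine grows, and one might expect a formula or a linear program to give the best possible efficiency.

We show that no such description exists in the following model. Each device holds a preloaded part of either $A$ or $B$, limited by its memory. It transfers the other two matrices at separate bandwidths, and transfers overlap with computation. Zones may have any polyhedral shape aligned with the axes, and the objective is the makespan. Let $S\ge1$ be the limit, for a large number of nodes, of the ratio of the optimal makespan to the pure computation time. The limiting efficiency is $1/S$. We prove two results.

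- No algorithm approximates $S$ when the node and the precision are part of the input. For every recursively enumerable family of valid lower bounds, some node has $S>1$ although the family proves nothing beyond $S\ge1$ (Theorem 1 and Corollary 1).
- If all devices preload the same matrix, then $S$ can be approximated to any precision by linear programming (Theorem 2).

The obstruction thus comes from mixing devices that keep $A$ in place with devices that keep $B$ in place.

### Related Works

Heterogeneous matrix partitioning goes back to Kalinov and Lastovetsky [15]. For a square cut into rectangles, minimizing the sum or the maximum of the perimeters is NP-hard [4]. The approximation ratio for the sum went from $7/4$ [4] to $5/4$ [16], and to $2/\sqrt3$ with non-rectangular zones [5]. See [3] for a survey.

Our starting point is the paper of Beaumont, Eyraud-Dubois and Lambert [6], which moves to dimension 3. It proves NP-hardness for cuboids and gives a $5/6^{2/3}$-approximation for cubes. Its objective is the total half-surface of the covering cuboids. We instead constrain each processor and each matrix separately, so our results do not concern that objective. We borrow two ideas from its hardness proof: equality in the Loomis–Whitney inequality forces shapes, and a bound that is tight on average is tight everywhere.

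Communication bounds are known with tight constants for identical processors [1], and up to constant factors in several heterogeneous models [2,10]. We know of no earlier undecidability result for the partitioning of a dense matrix product.

Our source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [14]. Related consequences are known for tests on permutations [7] and for tensor norms [12]. Our first reduction combines known ideas: the description of games by products of free groups [11], Gaussian actions, and finite approximation of free group actions (see [8]). The main new step is to enforce constraints between arbitrarily large permutations using only volumes and projection areas. It uses an elementary form of Loomis–Whitney stability, a phenomenon studied in [9]. The sampling argument of Section 4 is in the tradition of [13].

### Paper Outline

Section 2 defines the model. Section 3 proves undecidability through three reductions. Section 4 gives the algorithm for a single preloaded matrix, and Section 5 lists open questions.

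## 2 General Context

**Definition 1.** *Let $Cu$ be a cuboid with rational sides. A zone $P\subseteq Cu$ is a finite union of half-open axis-parallel cuboids, possibly empty or disconnected. We write $V(P)$ for its volume, and $A(P)$, $B(P)$, $C(P)$ for the areas of its projections on the planes $(x,z)$, $(y,z)$, $(x,y)$.*

**Definition 2.** *A device $d$ has four positive rational parameters $(v_d,a_d,b_d,c_d)$ and a type, A or B. A device of type A accepts a zone $P$ if $A(P)\le a_d$, and processes it in time*
$$t_d(P)=\max\Big(\frac{V(P)}{v_d},\frac{B(P)}{b_d},\frac{C(P)}{c_d}\Big).$$
*We call $a_d$ its memory. For type B, the roles of $(A,a_d)$ and $(B,b_d)$ are exchanged. A node is a finite list of devices, with the time unit chosen so that $\sum_d v_d=V(Cu)$.*

Rescaling the axes only rescales the parameters, so every instance is equivalent to one on the unit cube. Distributions of finite matrices are the special case where zones are unions of grid cells.

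On $N$ copies of a node, we partition $Cu$ into one accepted zone for each copy of each device. Let $T_N$ be the infimum of the largest processing time, with $T_N=\infty$ if there is no such partition. The *slowdown* is $S_N=NT_N\ge1$.

**Problem 1 (Asymptotic-Cuboid-Partition).** Given a node and a rational $\varepsilon>0$, compute $S=\lim_N S_N$ within $\varepsilon$.

An *allocation* is a partition of $Cu$ into finitely many zones, each assigned to a device of a single node that accepts it. Its *cost* is the maximum over $d$ of the sum of $t_d(P)$ over the zones of $d$.

**Lemma 1.** *The limit $S$ exists. It equals both $\inf_N S_N$ and the infimum of the costs of allocations.*

*Proof.* Grouping the $N$ copies of each device shows that the infimum of the costs is at most $S_N$.

Conversely, take an allocation of cost $s$ with $p$ nonempty zones, and a grid on whose cells it is constant. A zone $P$ of type A can be split into $m$ accepted zones of time $t_d(P)/m$, by cutting every $y$-interval of the grid into $m$ equal parts. For type B we cut along $x$. Take $m=\lceil (N-p)t_d(P)/s\rceil$. Each device then has at most $N$ zones, each of time at most $s/(N-p)$. Hence $\limsup S_N\le s$. □

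**Lemma 2.** *Given a node and $N$, one can decide whether $S_N$ is finite, and if so compute it to any precision.*

*Proof.* Consider a partition into $p$ zones, constant on the cells of a grid. The $3p$ numbers $V(P),A(P),C(P)$ are linear in the lengths of the $x$-intervals. By Carathéodory's theorem for cones, the same numbers are obtained with at most $3p$ nonzero lengths. The total length is unchanged because the total volume is, and no $B(P)$ increases.

Repeating this along $y$ and $z$ leaves at most $3p$ intervals on each axis. The cells of such a grid have finitely many assignments, and for each of them the constraints are polynomial in the lengths. Tarski's decision procedure for the reals concludes. □

## 3 Undecidability

We pass through two intermediate problems. An *exchange* is a bijection of $[0,1)$ that rearranges finitely many half-open intervals by translations. A *region* is a finite union $E$ of half-open rectangles in $[0,1)^2$, and $|E|$ is its area. Exchanges and regions are *discrete* if, for some common $n$, they come from permutations of $[n]=\{1,\dots,n\}$ and subsets of $[n]^2$ on the uniform grid.

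**Problem 2 (Exclusion system).** We are given finitely many labels $w$, with rational densities $p_w\in[0,1]$, and a list of constraints of the forms
$$\sigma_qE_w\cap E_{w'}=\emptyset,\qquad \tau_qE_w\cap E_{w'}=\emptyset,$$
where $0\le q\le m$, and $w\ne w'$ if $q=0$. The unknowns are regions $E_w$ of area $p_w$, exchanges $\sigma_q$ acting on $x$, and exchanges $\tau_q$ acting on $y$, with $\sigma_0=\tau_0=\mathrm{id}$.

In a *$\delta$-solution*, each area is within $\delta$ of its density and each listed intersection has area at most $\delta$. A $0$-solution is *exact*.

**Lemma 3.** *From a Turing machine $\mathcal M$ one can compute a finite list of exclusion systems and a rational $\delta>0$ with the following properties. If $\mathcal M$ halts, one of the systems has a discrete exact solution. Otherwise, none has a $\delta$-solution.*

### First Reduction: Proof of Lemma 3

A *game* has questions in $[m]$, answers in $\mathbb Z_k$, a rational distribution $\nu$ on pairs of questions, and a set of rejected tuples $(q,q',a,b)$. A *strategy* consists of a unit vector $\psi\in\mathbb C^D\otimes\mathbb C^D$ and, for each question $q$, two families $(\Pi^q_a)_a$ and $(\Gamma^q_b)_b$ of orthogonal projections, each summing to the identity. On questions $(q,q')$, it answers $(a,b)$ with probability $\langle\psi,(\Pi^q_a\otimes\Gamma^{q'}_b)\psi\rangle$.

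The *value* of the game is the supremum of the acceptance probability over all $D$ and all strategies. It is unchanged if we allow separable Hilbert spaces, and positive operators in place of projections. This follows by compression to finite dimension and Naimark dilation. We use the following result.

> **MIP\*=RE** [14]. From $\mathcal M$ one can compute a game whose value is $1$ if $\mathcal M$ halts on the empty input, and at most $1/2$ otherwise.

Fix this game and let $\omega=e^{2\pi i/k}$. For a unitary $U$, put $K_a(U)=\frac1k\sum_{r=0}^{k-1}\omega^{-ar}U^r$. Expanding gives $\sum_aK_a(U)^*K_a(U)=I$. If $U=\sum_a\omega^a\Pi_a$, then $K_a(U)=\Pi_a$. For unitaries $U_q$ and $V_q$, define
$$\Phi(\psi)=\|\psi\|^2-2\sum_{\text{rejected}}\nu(q,q')\,\big\|(K_a(U_q)\otimes K_b(V_{q'}))\psi\big\|^2 .$$
For a unit vector, this is twice an acceptance probability minus one. So $\Phi$ is a quadratic form of norm at most 1. If $\mathcal M$ does not halt, then $\Phi\le0$ for all unitaries. If it halts, then $\Phi(\psi)>0.9$ for some unitaries and some unit vector in finite dimension.

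Now let $U_q$ and $V_q$ be composition with exchanges $\sigma_q$ and $\tau_q$ on $L^2[0,1)$. The *window* of a function $\varphi$ at $(x,y)$ is the array
$$w[q,r,q',r']=\varphi(\sigma_q^rx,\tau_{q'}^{r'}y),\qquad q,q'\in[m],\quad 0\le r,r'<k.$$
Its entries do not depend on $q$ when $r=0$, nor on $q'$ when $r'=0$. Its *centre* $w_\circ$ is the entry with $r=r'=0$. Then $\Phi(\varphi)$ is the integral over $(x,y)$ of
$$Q(w)=|w_\circ|^2-2\sum_{\text{rejected}}\nu(q,q')\Big|k^{-2}\sum_{r,r'}\omega^{-ar-br'}w[q,r,q',r']\Big|^2 .$$

**The systems.** Let $\Sigma=\{(s+it)/100: s,t\in\mathbb Z,\ |s|,|t|\le10^4\}$. The set $W$ of labels consists of the arrays over $\Sigma$ with the two independence properties above. The constraints are:

- $E_w\cap E_{w'}=\emptyset$ whenever $w\ne w'$;
- $\sigma_qE_w\cap E_{w'}=\emptyset$ whenever $w[q,r+1,q',r']\ne w'[q,r,q',r']$ for some $r<k-1$, $q'$ and $r'$;
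- the symmetric constraints for $\tau_q$.

We fix $\delta$ below, and set $n_0=\lceil|W|/\delta\rceil$. The list has one system for each choice of densities in $\frac1{n_0}\mathbb Z$ such that
$$1-\delta\le\sum_wp_w\le1,\qquad \sum_wp_wQ(w)\ge\tfrac12. \tag{1}$$
The list is computable because the numbers $Q(w)$ are algebraic.

**If $\mathcal M$ does not halt.** Suppose that some system has a $\delta$-solution. Let $\varphi=w_\circ$ at the points that lie in exactly one region $E_w$, and $\varphi=0$ elsewhere.

The points without a unique label have area $O(\delta)$, and so do the points that violate a constraint. Exchanges preserve area. Following $r$ steps of $\sigma_q$ and then $r'$ steps of $\tau_{q'}$, we see that the label equals the window of $\varphi$ outside an area $O(\delta)$. Hence $\Phi(\varphi)\ge\frac12-O(\delta)$, with a constant computable from the game alone.

We choose $\delta$ so that this bound is positive and $\delta\max_W|Q|\le1/4$. This contradicts $\Phi\le0$.

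**If $\mathcal M$ halts.** Take unitaries on $\mathbb C^D$ and a unit vector with $\Phi(\psi)>0.9$. Let $\xi,\zeta$ be independent standard complex Gaussian vectors, and put $g_\psi(\xi,\zeta)=(\xi\otimes\zeta)^*\psi$. The map $\psi\mapsto g_\psi$ is an isometry into $L^2$, and $g_\psi(U^*\xi,V^*\zeta)=g_{(U\otimes V)\psi}(\xi,\zeta)$. So on the array $g_\psi(U_q^{*r}\xi,V_{q'}^{*r'}\zeta)$, the expectation of $Q$ is $\Phi(\psi)$.

Given $\xi$, the variable $g_\psi$ is complex Gaussian. Its variance is a convex combination of exponential variables of mean 1, by the Schmidt decomposition. Therefore $\mathbb E|g_\psi|^4\le4$.

Draw independent samples $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_n$. Almost surely, the empirical laws of $(\xi_x)$ and $(U_q^*\xi_x)$ converge to the same Gaussian law, weakly and in all moments. Weak convergence with convergence of second moments implies convergence in quadratic Wasserstein distance [17, Theorem 6.9]. An optimal coupling of two uniform $n$-point laws can be taken to be a permutation. Thus there are permutations $\sigma_q$ of $[n]$ with
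$$\frac1n\sum_x|\xi_{\sigma_qx}-U_q^*\xi_x|^2\longrightarrow0 .$$
By the triangle inequality, the same holds for $\sigma_q^r$ and $U_q^{*r}$. Choose $\tau_q$ likewise, and set $\varphi(x,y)=g_\psi(\xi_x,\zeta_y)$.

The function $g_\psi$ is real-bilinear and the empirical moments converge, so $\Phi(\varphi)\to\Phi(\psi)$. Fix a multiple $n$ of $n_0$ with $\Phi(\varphi)\ge0.9$, $\|\varphi\|_2\le1.1$ and $\|\varphi\|_4^4\le5$. Replace the values of modulus above 100 by 0, and round the others to $\Sigma$. This moves $\varphi$ by less than $0.03$ in $L^2$, so that still $\Phi(\varphi)\ge0.8$.

Let $E_w$ be the set of cells with window $w$. All constraints hold. Delete cells to round each area down to a multiple of $1/n_0$. The total loss is at most $\delta$, so (1) holds. □

The second problem has constraints that we can later express geometrically.

**Problem 3 (Link system).** We are given finite sets $I$ of *row classes* and $J$ of *column classes*. A pair $(i,j)\in I\times J$ is a *block*.

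A *row link* $\ell$ is attached to some distinct row classes $i$, and each pair $(\ell,i)$ is a *port*. In each column class $j$, the link has at most one *track*. This track has a rational density in $[0,1]$, and *visits* a specified set of blocks $(i,j)$ with $i$ attached to $\ell$. Column links are defined symmetrically.

The unknowns are an exchange for each port and a region for each track, of area equal to its density. The *image* of a track in a block that it visits is its region moved by the exchange of the corresponding port. This exchange acts on $x$ for row links and on $y$ for column links. Images in the same block must be disjoint.

We define $\delta$-solutions as before. A system is *ternary* if every link has three ports, numbered 1, 2, 3, and every track visits the block of port 1.

**Lemma 4.** *From an exclusion system one can compute a ternary link system and an integer $K\ge1$ with the following properties. A discrete exact solution of the former gives one of the latter. A $\delta$-solution of the latter gives a $K\delta$-solution of the former.*

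### Second Reduction: Proof of Lemma 4

We first allow any number of ports. There are two row classes $i_0,i_1$, called hubs, joined by two-port links $\ell_0,\dots,\ell_m$. Every other row class is a *leaf*, joined to one hub by its own two-port link.

There are two column classes $j_0,j_1$, joined by two-port links $\ell'_0,\dots,\ell'_m$. There are two further column links, called *buses* 0 and 1. Bus $b$ is attached to $j_b$, and every other column class is attached to exactly one bus.

**Normalization.** A solution remains one if all exchanges at a class are composed on the left with a common exchange. It also remains one if all exchanges of a link are composed on the right with $\pi$, and its regions are moved by $\pi^{-1}$.

Consider the graph whose vertices are the classes and links, and whose edges are the ports. Without the ports $(\ell_q,i_1)$ and $(\ell'_q,j_1)$ for $q\ge1$, it is a forest. Working outwards from its roots, we may assume that every exchange on the forest is the identity. Call the remaining ones $\sigma_q$ and $\tau_q$.

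**Registers.** A *register of size $p$* is a track of density $1-p$ of a bus in a leaf $i$. Its *value* is the complement of its region. Its *position* is $(a,b)$ if the leaf hangs from $i_a$ and the bus is $b$.

To *read* it in a class $j$ of this bus, we let it visit $(i,j)$. We also give the link of the leaf a track of density $p$ in $j$, visiting $(i,j)$ and $(i_a,j)$. Disjoint regions of total area 1 are complementary, so the region of this new track is the value.

We use three gadgets.

(a) Read two registers of the same position in one new column class. The two new tracks meet at the hub, so the values must be disjoint.

(b) Read registers of positions $(0,0)$ and $(1,0)$, both of size $p$, in one new column class. In this class, give $\ell_q$ a track of density $1-p$ visiting both hubs. The second value must be the image of the first under $\sigma_q$.

(c) Take registers of positions $(0,0)$ and $(0,1)$, both of size $p$, in the same leaf $i$. Let them visit $(i,j_0)$ and $(i,j_1)$ respectively. Give $\ell'_q$ a track of density $p$ visiting both blocks. The second value must be the image of the first under $\tau_q$.

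For each label $w$, create a register of position $(0,0)$ and size $p_w$, and call its value $E_w$. For each $q\ge0$, gadget (b) gives a register of position $(1,0)$ with value $\sigma_qE_w$. Two uses of (a), through a register of size $1-p_w$, copy $E_w$ to a new leaf. Gadget (c) then gives a register of position $(0,1)$ with value $\tau_qE_w$. Every register has its own leaf, except for the pairs in (c).

Finally, each exclusion constraint is imposed by (a) between two of these registers. The resulting system expresses exactly the exclusion constraints.

**Three ports.** Give each two-port link a third, unvisited port at a new class. Replace a bus attached to $j^1,\dots,j^n$ by a chain of $2n$ links through new classes $e_0,\dots,e_{2n}$. Link $t$ has port 1 at $e_{t-1}$ and port 2 at $e_t$. Its port 3 is at $j^{t/2}$ if $t$ is even, and at a new class otherwise.

A bus track of density $p$ becomes one track on each link of the chain, of density $p$ for even $t$ and $1-p$ for odd $t$. All of them visit ports 1 and 2. For even $t$, port 3 is visited exactly when the bus track visited $j^{t/2}$.

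The forest is still a forest, so the normalization applies. Consecutive regions on a chain are complementary, so all the even ones are equal and the chain behaves as the bus.

In a $\delta$-solution, each complementation holds up to area $4\delta$. Summing these errors gives $K$. □

**Lemma 5.** *Consider a ternary link system in which the densities of the tracks visiting any block sum to at most 1. From this system and a rational $\delta>0$, one can compute a node and a rational $\varepsilon>0$ such that:*

1. *if the system has a discrete exact solution, then $S_N=1$ for some $N$;*
2. *if, for some $N$, makespan $(1+\varepsilon)/N$ can be achieved with all memories multiplied by $1+\varepsilon$, then the system has a $\delta$-solution.*

### Third Reduction: Proof of Lemma 5

Most devices will have rigid shapes and will leave a short gap above each point $(x,y)$. The remaining devices, called couplers, fill these gaps. To meet its speed and its two bandwidths, a coupler of type A must take nearly equal amounts of columns from three classes. Its memory then forces these columns to carry the same pattern.

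**Anchors.** Let $R$ be the number of classes, and $L=\lceil200R/\delta\rceil$. For each column link, add $2L$ row classes, called its *anchors*. In each of them the link has a track of density 1. Among these tracks, $L$ visit all three ports and $L$ visit ports 1 and 2. Proceed symmetrically for row links.

Exact solutions extend to the anchors, and $\delta$-solutions restrict to the original system. From now on, $I$ and $J$ include the anchors.

**States.** Number the links $\ell=1,2,\dots$, and give their ports the *gaps*
$$g_{\ell,1}=g_{\ell,3}=4^{-\ell},\qquad g_{\ell,2}=4^{-\ell}/2 .$$
A *state* $s$ of a block is either a track visiting it or the symbol "blank". In the first case, $p_s$ is the density of the track, and $g_s$ is the gap of the port through which it visits. The blank state has gap 0, and the density that brings the total of the block to 1.

Let $u_{\ell,r}$ be the total density of the states of port $r$ of $\ell$. With $(\kappa_1,\kappa_2,\kappa_3)=(2,2,1)$,
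$$\kappa_rL\le u_{\ell,r}\le\kappa_rL+R. \tag{2}$$

**Lengths.** Number all classes together from 1 to $|I|+|J|$, and let $M=2^{|I|+|J|+1}$. Class $t$ receives the length $\lambda_t=2M+2^t$, which lies in $(2M,3M)$. For $i\ne j$, a multiset of these lengths with sum $\lambda_i+\lambda_j$ has exactly two elements, and by binary expansion it is $\{\lambda_i,\lambda_j\}$.

Put $H=14M$. A state $s$ of block $(i,j)$ receives the length
$$\lambda_s=H-\lambda_i-\lambda_j-g_s>H/2+1.$$

**The node.** The cuboid is $[0,|I|)\times[0,|J|)\times[0,H)$, and the devices are given in Table 1. Their speeds sum to $|I||J|H$, as required.

| Device | Type | $v$ | $a$ | $b$ | $c$ |
|---|---|---|---|---|---|
| marker of row class $i$ | B | $\lvert J\rvert\lambda_i$ | $\lambda_i$ | $\lvert J\rvert\lambda_i$ | $\lvert J\rvert$ |
| marker of column class $j$ | A | $\lvert I\rvert\lambda_j$ | $\lvert I\rvert\lambda_j$ | $\lambda_j$ | $\lvert I\rvert$ |
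| filler of state $s$, if $p_s>0$ | A | $p_s\lambda_s$ | $p_s\lambda_s$ | $\lambda_s$ | $p_s$ |
| coupler of a column link | A | $\sum_ru_rg_r$ | $u_1g_1$ | $\sum_rg_r$ | $\sum_ru_r$ |
| coupler of a row link | B | $\sum_ru_rg_r$ | $\sum_rg_r$ | $u_1g_1$ | $\sum_ru_r$ |

Table 1: The devices of the node. The index of the link is omitted.

#### From a solution to a partition

Take an exact solution on $[n]^2$. We first make each region equally dense in all rows and columns. Replace $[n]$ by the set of pairs $(\xi,t)$, where $\xi:\mathbb Z_n\to[n]$ is a bijection and $t\in\mathbb Z_n$. A permutation $\pi$ acts by $(\xi,t)\mapsto(\pi\xi,t)$. Pull all regions back by the map
$$((\xi,t),(\zeta,t'))\longmapsto(\xi(t+t'),\zeta(t+t')).$$
This map commutes with the permutations, and is uniformly distributed when either argument is fixed. We obtain an exact solution of the desired kind, on a grid of side $N=n\cdot n!$.

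Cut the base of the cuboid into one unit square per block, and each square into $N\times N$ cells. The images of the tracks give a state to each cell, the remaining cells being blank. Above a cell of state $s$ in block $(i,j)$, distribute the $z$-axis as follows:

- $[0,\lambda_i)$ goes to marker $i$, and $[H-\lambda_j,H)$ to marker $j$;
- $[H/2,H/2+g_s)$ goes to the coupler of the link of $s$, if there is one;
- the rest goes to filler $s$.

Each copy of a marker or filler takes the share of its device in one row of cells (type B) or one column of cells (type A).

Consider a column link whose ports carry the permutations $\pi_1,\pi_2,\pi_3$. Copy $y$ of its coupler takes column $\pi_r(y)$ of the class at port $r$, for $r=1,2,3$. Every track visits port 1, and $g_1\ge g_2,g_3$. Hence the $(x,z)$-projection of the first column contains those of the other two, and $A(P)=u_1g_1$. Row links are symmetric.

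By Table 1, every zone is accepted and takes time $1/N$. Thus $S_N=1$.

#### From a partition to a solution

Take a partition as in part 2 of the lemma. A number is *negligible* if it is $O(\sqrt\varepsilon)$, with a constant computable from the node and independent of $N$ and of the partition. A set or a function is negligible if its measure or its $L^1$ norm is. We write $f\approx g$ when $f-g$ is negligible. Throughout, $\varepsilon$ is below a computable threshold.

The *fiber* $(x,y)$ is the segment above this point of the base. For a zone $P$, let $f_P(x,y)$ be its length in this fiber. Let $\alpha_P(x)$ and $\beta_P(y)$ be the lengths of the sections of its projections on $(x,z)$ and $(y,z)$. Then
$$f_P(x,y)\le\min(\alpha_P(x),\beta_P(y)). \tag{3}$$

For a device $d$, let $f_d$ be the sum of $f_P$ over its $N$ zones, and let $n_d(x,y)$ count those that meet the fiber. We have $\int n_d\le(1+\varepsilon)c_d$ and $\int f_d\le(1+\varepsilon)v_d$. The total volume is $\sum v_d$, so $\int f_d=v_d+O(\varepsilon)$.

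**Step 1: markers and fillers have fixed lengths.** Each of these devices satisfies $v=\lambda c$ and $ab=\lambda^2c$, where $\lambda$ is its length. By (3), for each of its zones,
$$\int_{f_P>0}(f_P-\lambda)^2\le A(P)B(P)-2\lambda V(P)+\lambda^2C(P).$$
Since $A(P)B(P)\le(1+\varepsilon)^2ab/N$, the right-hand sides sum to $O(\varepsilon)$. The Cauchy–Schwarz inequality gives $f_d\approx\lambda n_d$, and hence $\int n_d\approx c_d$. Since $f_d\le H$, the integral of $n_d$ over a negligible set is negligible.

**Step 2: almost every fiber has a state.** Outside a negligible set, Step 1 gives $\sum\lambda_dn_d<H+\frac14$, where the sum runs over markers and fillers. Such a fiber meets at most one filler zone. The integrals $\int n_d$ of the fillers have sum $\approx|I||J|$. So, outside a negligible set, a fiber meets exactly one filler zone.

Let $s$ be the state of this filler, and $(i,j)$ its block. The sum of $\lambda_dn_d$ over markers is an integer smaller than $\lambda_i+\lambda_j+g_s+\frac14$. It is therefore at most $\lambda_i+\lambda_j$. Both sides of this last inequality have integral $\approx\sum_{i,j}(\lambda_i+\lambda_j)$, so they are equal outside a negligible set.

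Call a fiber *good* if it avoids all these exceptional sets. Its marker zones are exactly one of marker $i$ and one of marker $j$.

**Step 3: classes are sets of rows and columns.** For the marker of row class $i$, let $\alpha=\sum_P\alpha_P$. Then $\alpha(x)\ge f_i(x,y)$ and $\iint\alpha\le(1+\varepsilon)|J|\lambda_i$. Hence $\alpha\approx f_i$. The indicator of the good fibers with row class $i$ is therefore $\approx\alpha(x)/\lambda_i$, which depends only on $x$.

Let $X_i$ be the set of $x$ for which this indicator equals 1 on more than half of the row. The majority value is a best constant approximation in $L^1$, so the indicator is also $\approx1_{X_i}(x)$. The sets $X_i$ are disjoint and have length $\approx1$. Define the sets $Y_j$ symmetrically.

For a state $s$ of block $(i,j)$, let $D_s$ be the set of good fibers of state $s$ in $X_i\times Y_j$. Then $|D_s|\approx p_s$. The couplers fill what the other devices leave, so
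$$\sum_\ell f_\ell\approx G,\qquad\text{where } G=\sum_sg_s1_{D_s}.$$

**Step 4: each coupler fills its own gaps.** Let $F_\ell$ be the union of the $D_s$ over the states of link $\ell$. Then $|F_\ell|\approx c_\ell$ and $\int_{F_\ell}G\approx v_\ell$. We show by induction on $\ell$ that
$$n_\ell\approx1_{F_\ell},\qquad f_\ell\approx G1_{F_\ell}. \tag{4}$$

Let $G'$ equal $G$ on $F_\ell\cup F_{\ell+1}\cup\cdots$ and 0 elsewhere. The induction hypothesis gives $\sum_{\ell'\ge\ell}f_{\ell'}\approx G'$. So $\tilde f=\min(f_\ell,G')$ satisfies $\tilde f\approx f_\ell$. With $\gamma=4^{-\ell}/8$, we have at every fiber
$$(G-3\gamma)1_{F_\ell}-\tilde f+3\gamma n_\ell\ \ge\ \gamma\,|n_\ell-1_{F_\ell}|.$$
There are three cases to check.

- On $F_\ell$ with $n_\ell=0$, we have $\tilde f=0$ and $G\ge4\gamma$.
- On $F_\ell$ with $n_\ell\ge1$, we have $\tilde f\le G$.
- Outside $F_\ell$, we have $\tilde f\le2\gamma n_\ell$.

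The integral of the left-hand side is negligible, because $\int\tilde f\approx v_\ell$ and $\int n_\ell\le(1+\varepsilon)c_\ell$. Thus $n_\ell\approx1_{F_\ell}$, and $\tilde f$ is negligible outside $F_\ell$. On $F_\ell$, it is at most $G$ and has integral $\approx v_\ell$. This proves (4).

In the next three steps we fix a column link and omit its index. Row links are symmetric. Sums over $P$ run over the $N$ zones of its coupler. Let $Y^r$ be the set $Y_j$ of the class at port $r$. Let $X^*$ be the set $X_i$ of an anchor whose track visits all three ports. Up to a negligible set, $X^*\times Y^r$ lies in $F$, and $G=g_r$ there.

**Step 5: almost every column has a single owner.** Call a fiber of $F$ *clean* if $n=1$ and $f\ge3G/4$ there. It then belongs to one zone of the coupler. By (4), the other fibers of $F$ are negligible. Looking at $X^*\times Y^r$, we see that the columns $y\in Y^r$ with no clean fiber are negligible.

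Let $\beta=\sum_P\beta_P$. By (3) and (4) on $X^*\times Y^r$, the function $\max(g_r-\beta,0)$ is negligible on $Y^r$. If a column of $Y^r$ has clean fibers of two different zones, then $\beta(y)\ge3g_r/2$. But $\int\beta\le(1+\varepsilon)\sum_rg_r$, so these columns are negligible too.

In every remaining column, all clean fibers belong to one zone, which we call its *owner*. Let $Y_{P,r}$ be the set of columns of $Y^r$ owned by $P$, and $m_{P,r}$ its length. Let $f^*_P$ equal $G1_F$ on the columns owned by $P$, and 0 elsewhere. Then (4) gives
$$\sum_P\|f_P-f_P^*\|_1\approx0. \tag{5}$$

**Step 6: zones take nearly equal shares of the three ports.** Put
$$V_P^*=\int f_P^*,\qquad C_P^*=|\{f_P^*>0\}|,\qquad B^*_P=\sum_rg_rm_{P,r}.$$
These are at most $V(P)$, $C(P)$ and $B(P)$, up to errors whose sum over $P$ is negligible. For the first two, use (5) and the fact that $f_P^*\ge g_2$ on its support. For the third, integrate (3) over $x\in X^*$ and use (5).

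Their sums over $P$ are $\approx v$, $\approx c$ and $\approx b$. Since each zone has capacities $(1+\varepsilon)(v,c,b)/N$, it follows that
$$\sum_P\big(|V_P^*-v/N|+|C_P^*-c/N|+|B_P^*-b/N|\big)\approx0 .$$

The anchors contribute $L\sum_r\kappa_rm_{P,r}$ to $C_P^*$, and $L\sum_r\kappa_rg_rm_{P,r}$ to $V_P^*$, up to errors of negligible sum. The original classes contribute at most $3R+O(\sqrt\varepsilon)$ to each of $\sum_PC_P^*$ and $\sum_PV_P^*/g_1$.

Put $e_{P,r}=m_{P,r}-1/N$, and compare with (2). For each of the three forms
$$2e_{P,1}+e_{P,2}+e_{P,3},\qquad 2e_{P,1}+2e_{P,2}+e_{P,3},\qquad e_{P,1}+\tfrac12e_{P,2}+e_{P,3},$$
the sum over $P$ of the absolute values is at most $6R/L+O(\sqrt\varepsilon)$. Call these forms $\phi_1,\phi_2,\phi_3$. Then
$$e_{P,1}=\tfrac32\phi_1-\tfrac12\phi_2-\phi_3,\qquad e_{P,2}=\phi_2-\phi_1,\qquad e_{P,3}=2\phi_3-\phi_1.$$
Therefore
$$\sum_{P,r}|m_{P,r}-1/N|\le48R/L+O(\sqrt\varepsilon). \tag{6}$$

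**Step 7: the memory bound copies the pattern.** Let $U_P=\{x:\alpha_P(x)\ge g_2/2\}$. Consider a fiber of $F$ in a column owned by $P$. If $x\notin U_P$, then $f_P^*-f_P\ge g_2/2$ there. By (5),
$$\sum_{P,r}\big|\{(x,y)\in F:\ y\in Y_{P,r},\ x\notin U_P\}\big|\approx0. \tag{7}$$

Now integrate over the columns $Y_{P,1}$ and sum over $P$. For $\alpha_P$, the memory bound gives at most $(1+\varepsilon)u_1g_1|Y^1|$. For $f_P$, the result is $\approx u_1g_1$ by (5). Since $\alpha_P\ge f_P$, their total difference on these columns is negligible. By (5), so is the total difference between $\alpha_P$ and $f_P^*$. Hence
$$\sum_P|(U_P\times Y_{P,1})\setminus F|\approx0. \tag{8}$$

**Step 8: the solution.** Remove a negligible part of each $X_i$ and $Y_j$ so that its length is at most 1, and embed it in $[0,1)$ by piecewise translation. The sets $D_s$ become regions of area $\approx p_s$, disjoint within each block.

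Consider a column link. For each zone $P$ of its coupler, choose subsets of the three sets $Y_{P,r}$ with the largest possible common length. By (6), the subsets chosen at one port cover all of $[0,1)$ but a length $48R/L+O(\sqrt\varepsilon)$. Let $\pi_1$ be the identity. For $r=2,3$, let $\pi_r$ be an exchange that maps, for every $P$, its first subset onto its $r$-th subset.

Give each track the region $E=D_s$, where $s$ is its state at port 1. Suppose that it also visits port $r$, with state $s'$. Take $(x,\pi_ry)\in D_{s'}$, with $y$ in the first subset of $P$. Outside a negligible set, (7) gives $x\in U_P$, and (8) gives $(x,y)\in F$. Since $x$ lies in the row class of the track, this means $(x,y)\in E$.

Thus $|D_{s'}\setminus\pi_rE|\le48R/L+O(\sqrt\varepsilon)$. The areas of the two sets differ negligibly, so the same bound holds for $|\pi_rE\setminus D_{s'}|$. Row links are treated in the same way.

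Two images in a block now overlap in area at most $96R/L+O(\sqrt\varepsilon)$, and $96R/L<\delta/2$. For a small enough $\varepsilon$, which we can compute, this is a $\delta$-solution. □

**Theorem 1.** *In the model of Definition 2, from a Turing machine $\mathcal M$ one can compute a finite list of nodes and a rational $\varepsilon>0$ such that:*

1. *if $\mathcal M$ halts, some node of the list has $S_N=1$ for some $N$;*
2. *otherwise, every node of the list has $S_N\ge1+\varepsilon$ for all $N$, even if all memories are multiplied by $1+\varepsilon$.*

*Proof.* Apply Lemma 3, and then Lemma 4 to each system. Discard the link systems in which the densities in some block sum to more than 1, since they have no exact solution. Apply Lemma 5 to the others with precision $\delta/K$. Take the smallest resulting $\varepsilon$, or 1 if no system remains. □

**Corollary 1.** *In the same model, the following hold.*

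1. *No algorithm solves Problem 1.*
2. *No algorithm, given a node and $\varepsilon$, finds an $N$ with $S_N\le S+\varepsilon$.*
3. *Let $\mathcal B$ be a recursively enumerable set of true statements of the form "this node has $S\ge s$", with $s$ rational. Then some node has $S>1$, although $\mathcal B$ contains no bound $s>1$ for it.*

*Proof.* By Lemma 1, approximating $S$ within $\varepsilon/3$ on the list of Theorem 1 decides whether $\mathcal M$ halts. This proves the first claim. The second follows from the first and Lemma 2.

The machine runs forever exactly when every node of its list has $S>1$. If the third claim failed, enumerating $\mathcal B$ would recognize the machines that run forever, which is impossible. □

The third claim applies, for instance, to all the bounds provable in a given sound, recursively axiomatized theory.

## 4 Approximation Algorithm

In this section all devices have the same type, say A, and $Cu$ is the unit cube. Constants in $O(\cdot)$ are computable from the node. Giving thin slabs of the cube to a single device shows that $S=O(1)$.

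### 4.1 Presentation and correctness

Fix a rational $\theta\in(0,1/2]$. For an integer $m$, cut the square $(x,z)$ into $m\times m$ equal cells. Consider the allocations whose zones are unions of products of a cell with a $y$-interval, when all memories are multiplied by $1+\theta^2$. Let $\Lambda_m$ be their least cost.

This number is the value of a linear program. Indeed, merging two zones of a device that have the same $(x,z)$-projection does not increase the cost. So it is enough to have one zone for each pair $(d,W)$, where $W$ is a set of cells that fits in the enlarged memory of $d$. A *pattern* assigns each cell to a pair $(d,W)$ with $W$ containing it. The variables are the total $y$-lengths of the patterns, and $V$, $B$, $C$ are linear in them.

The algorithm has three steps.

1. Compute the integer $m_0$ of Lemma 7 below.
2. Solve the linear programs for $m=4^rm_0$, $1\le r\le m_0$, and keep the best solution.
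3. Restore the memory bounds by Lemma 6.

**Lemma 6.** *A solution of value $\Lambda_m$ gives an allocation of cost at most $(1+\theta)\Lambda_m$ with the original memories.*

*Proof.* Mark a fraction $\theta$ of every grid interval on the $x$-axis and on the $z$-axis. From each zone, split off the part in which both $x$ and $z$ are marked. This part takes at most $\theta$ times the time of the zone. The two parts receive fractions $\theta^2$ and $1-\theta^2$ of its $(x,z)$-projection. Both are accepted, since $(1+\theta^2)(1-\theta^2)\le1$. □

### 4.2 Approximation Ratio

**Theorem 2.** *If all devices have the same type, the algorithm returns an allocation of cost between $S$ and $(1+\theta)(S+2\theta)$. Hence Problem 1 is solvable for such nodes.*

This follows from Lemmas 1 and 6 and the next lemma.

**Lemma 7.** *One can compute $m_0$ such that $\Lambda_m\le S+2\theta$ for some $m=4^rm_0$ with $1\le r\le m_0$.*

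*Proof.* Take an allocation of cost at most $S+\theta$. Draw $x_1,\dots,x_m$ and $z_1,\dots,z_m$ independently and uniformly. At each $y$, give the cell $(s,t)$ to the zone containing $(x_s,y,z_t)$.

Let $E$ be the section of a zone at some $y$, and let $w$ be the sum of the lengths of its two projections. Then $|E|\le w^2$, and
$$\sum_P\int w\,dy=\sum_P(B(P)+C(P))=O(1).$$
The new area of the section has mean $|E|$ and variance at most $2|E|/m$. Its expected increase, counting only the positive part, is at most $w\sqrt{2/m}$.

The new length of either projection is at most the fraction of sampled coordinates lying in the old projection. It is also at most $m$ times the new area. So its expected increase is at most
$$\min\big(\sqrt{w/m},\,mw^2\big)=w\min\big((mw)^{-1/2},\,mw\big).$$
For fixed $w>0$, the last minimum sums to at most 4 over the values $m=4^rm_0$. Let $\Delta_P$ be the sum of the increases of $V(P)$, $B(P)$ and $C(P)$. By averaging over $r$, some $m$ satisfies $\mathbb E\sum_P\Delta_P=O(m_0^{-1/2})$.

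The new value of $A(P)$ is at most the fraction of sampled pairs lying in the old projection. This fraction has mean at most $a_d$ and variance at most $2/m$. It exceeds $(1+\theta^2)a_d$ with probability $O(\theta^{-4}m^{-1})$.

When this happens, cut the zone along cells into $O(1)$ zones that fit in memory. This is possible once $m_0^2a_d\ge1$ for every $d$. Each piece takes time at most $t_d(P)+O(\Delta_P)$.

The expected increase of the cost is therefore $O(m_0^{-1/2}+\theta^{-4}m_0^{-1})$. It is at most $\theta$ for a computable $m_0$. □

## 5 Conclusion

With preloaded operands and separate bandwidths, the optimal makespan of a matrix product is computable on every finite platform. Its normalized limit on large machines is computable when all devices preload the same matrix, and uncomputable when both kinds are allowed. In the latter case, no effective method for proving lower bounds can match the best partitions on all nodes.

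The nodes of Theorem 1 have many devices, and the gap $\varepsilon$ depends on the instance. We make no claim for a fixed precision or a fixed number of devices, and we claim no polynomial running time in Theorem 2. It would be interesting to know how few devices suffice for undecidability, and whether it persists when computation and transfer times are added. The two-dimensional problem is also open: Step 6 ties three columns together using a volume and two transferred projections, and a planar zone has one projection fewer.
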